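# Optimal Sensitivity Analysis of Rank Deficient and Truncated Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grcar placed the spectral norm condition number of a full rank least squares problem within a factor $\sqrt2$ of the Frobenius norm condition number, and asked what happens without full rank. This paper removes the rank hypothesis, for real problems with a nonzero solution in which only the matrix is perturbed. For a matrix of any rank $k$, the spectral condition number of the minimum norm solution is determined exactly: its square is the infimum of an explicit convex function of three variables. This is done both for perturbations that preserve the rank and for arbitrary perturbations followed by truncation to rank $k$. The factor $\sqrt2$ becomes the golden ratio, which is attained. Every other unitarily invariant norm leads to a maximization in four variables. When the truncation discards nonzero singular values, no constant factor survives. Over problems of all sizes whose relative gap at the truncation is at least $g$, the supremum of the ratio of the spectral to the Frobenius absolute condition number is $(2/\pi)\ln\ln(e/g)+\mathcal O(1)$.

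**Keywords:** condition numbers, linear least squares, rank deficiency, truncated singular value decomposition.

## 1 Introduction

**Beyond Full Rank.** The perturbation theory that began with Golub and Wilkinson [6] led to the following theorem of Grcar [9, thm. 5.1]. Let $x_0$ minimize $\|b-Au\|_2$, let $r_0=b-Ax_0$, and put

$$R=\frac{\|r_0\|_2}{\sigma_{\min}^2},\qquad X=\frac{\|x_0\|_2}{\sigma_{\min}},$$

where $\sigma_{\min}$ is the smallest nonzero singular value of $A$. If $A$ has full column rank, then the absolute condition numbers for the Frobenius and spectral norms satisfy

$$\chi_F=\sqrt{R^2+X^2}\;\le\;\chi_2\;\le\;R+X\;\le\;\sqrt2\,\chi_F. \tag{1}$$

Questions 3 and 4 of [9, sec. 7.3] ask whether the estimate $R+X$ carries over to rank deficient problems, and whether those problems have other sources of ill conditioning.

This paper extends the theorem to every rank. Throughout, the data are real, $b$ is not perturbed, and $x_0\neq0$. Condition numbers are absolute unless called relative.

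**Exact Rank.** Suppose $A$ has rank $k$ and $x_0=A^\dagger b$. The pseudoinverse is discontinuous where the rank changes, so the perturbed problem must be kept at rank $k$. Either the perturbation preserves the rank, which gives a condition number $\chi^{\rm fix}$, or it is arbitrary and the perturbed matrix is truncated, which gives $\chi^{\rm cut}$. Theorem 4.2 determines both spectral condition numbers in the form

$$\chi_2^2=\inf_T\ \lambda_{\max}\big(H(T)\big).$$

Here $T$ ranges over the positive definite $2\times2$ matrices of trace less than 1. The matrix $H(T)$ is explicit, and is diagonal plus rank one in the basis of right singular vectors. The minimization is convex.

Theorem 4.3 gives the counterpart of equation (1),

$$\chi_F=\sqrt{R^2+X^2}\;\le\;\chi_2^{\rm fix}\;\le\;\chi_2^{\rm cut}\;\le\;\min\Big\{\tfrac{1+\sqrt5}{2}\,\chi_F,\ \tfrac{2}{\sqrt3}\,\chi_2^{\rm fix}\Big\},$$

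in which neither constant can be reduced.

**Numerical Rank.** In practice the discarded singular values are seldom zero. Suppose the solution is formed from the $k$ largest, and that $g=1-\sigma_{k+1}/\sigma_k>0$. Theorem 5.1 proves

$$\chi_F^{\rm cut}\;\le\;\chi_2^{\rm cut}\;\le\;\Big(\frac2\pi\ln\ln\frac eg+8\Big)\chi_F^{\rm cut}.$$

Among bounds that do not depend on the dimensions, this one is optimal apart from the additive constant 8.

**Applications.** For matrices of rank exactly $k$, the results answer Grcar's two questions.

1. The quantity $R+X$ is no longer an upper bound. It can be too small or too large by the factor $\sqrt2$, and by no more.
2. Rank deficiency introduces no new source of ill conditioning.

**Plan of This Paper.** Section 2 defines the condition numbers and differentiates the solution. Section 3 proves three lemmas about matrices. Sections 4 and 5 treat exact and numerical rank, each after a review of earlier work. Section 6 has the extremal examples, and Section 7 lists what remains open.

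## 2 Numerical Analysis Background

Let $A$ be $m\times n$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, the list being continued by zeros. When $\sigma_k>\sigma_{k+1}$, let $A_k$ result from replacing all but the first $k$ singular values by zero.

**Problem 2.1 (LS$_k$)** *Given $A$, $b$, and $k\ge1$ with $\sigma_k>\sigma_{k+1}$, find $x_0=A_k^\dagger b$.*

The residual is $r_0=b-Ax_0$, and the relative gap is $g=1-\sigma_{k+1}/\sigma_k$. Thus $g=1$ exactly when $A$ has rank $k$, and then $x_0$ is the least squares solution of minimum norm. For a chosen matrix norm define

$$\chi^{\rm cut}=\limsup_{E\to0}\frac{\|(A+E)_k^\dagger\,b-x_0\|_2}{\|E\|}. \tag{2}$$

When $A$ has rank $k$, define $\chi^{\rm fix}$ by the same limit restricted to $\operatorname{rank}(A+E)=k$. For $k=n$ both are the condition number of [9]. Relative condition numbers are obtained on multiplying by $\|A\|/\|x_0\|_2$.

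The matrix norm will be unitarily invariant, so it is a symmetric gauge function of the singular values. The same is true of its dual $\|\cdot\|^*$ under the pairing $\operatorname{tr}G^tE$. A matrix of another size is measured by applying the gauge function to its $\min\{m,n\}$ largest singular values. Multiplication by a contraction does not increase any such norm. The dual of the spectral norm is the nuclear norm $\|\cdot\|_{\rm nuc}$, the sum of the singular values.

The derivative of the solution is known [2] [5]. A short proof is included to obtain the form needed here.

**Lemma 2.2 (Derivative)** *Take the singular vectors of $A$ as coordinates, and pad with zeros so that $A$ and $E$ are square. Let $S=(E+E^t)/2$ and $K=(E-E^t)/2$, and let $x_i$ be the entries of $x_0$.*

$\Rightarrow$ *$(A+E)_k^\dagger b=x_0+\mathcal LE+\mathcal O(\|E\|^2)$, where*

$$(\mathcal LE)_i=-\frac1{\sigma_i}\sum_{l\le k}E_{il}x_l+\frac1{\sigma_i}\sum_{j>k}\Big(\frac{S_{ij}}{\sigma_i-\sigma_j}-\frac{K_{ij}}{\sigma_i+\sigma_j}\Big)b_j\qquad(i\le k), \tag{3}$$

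$$(\mathcal LE)_j=\sum_{i\le k}\Big(\frac{S_{ij}}{\sigma_i-\sigma_j}+\frac{K_{ij}}{\sigma_i+\sigma_j}\Big)x_i\qquad(j>k). \tag{4}$$

$\Rightarrow$ *If $A$ has rank $k$, then with $M=(A^tA)^\dagger$, $Q=I-A^\dagger A$, and $w=(A^\dagger)^tx_0$,*

$$\mathcal LE=ME^tr_0-A^\dagger Ex_0+QE^tw. \tag{5}$$

*Proof.* Choose a threshold between $\sigma_{k+1}$ and $\sigma_k$. Let $f(t)$ be $1/t$ when $|t|$ is above the threshold and $0$ when it is below. For $B$ near $A$, the matrix $B_k^\dagger$ is the lower left block of $f\big(\left[\begin{smallmatrix}0&B\\B^t&0\end{smallmatrix}\right]\big)$, so it is analytic in $B$.

By the Daleckii–Krein formula [13, ch. 3], the derivative of $f$ at a symmetric matrix, written in an eigenvector basis, multiplies each entry of the perturbation by the divided difference of $f$ at the two corresponding eigenvalues. Here the eigenvalues are $\pm\sigma_i$, the eigenvectors are $(e_i,\pm e_i)/\sqrt2$, and the perturbation becomes $\left[\begin{smallmatrix}S&-K\\K&-S\end{smallmatrix}\right]$. Since $f$ is odd, the derivative of $B_k^\dagger$ has entries

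$$f[\sigma_i,\sigma_j]\,S_{ij}-f[\sigma_i,-\sigma_j]\,K_{ij}.$$

Applying this matrix to $b$ gives (3) and (4). Setting $\sigma_j=0$ for $j>k$ gives (5). ∎

Hence $\chi^{\rm cut}$ is the operator norm of $\mathcal L$. If $A$ has rank $k$ and leading diagonal block $\Sigma$, then a small $E$ preserves the rank exactly when its trailing block is $E_{22}=E_{21}(\Sigma+E_{11})^{-1}E_{12}$. This block is of second order and the other three are free. Therefore $\chi^{\rm fix}$ is the norm of $\mathcal L$ on the subspace

$$\{E: P_\perp EQ=0\},\qquad P_\perp=I-AA^\dagger .$$

## 3 Pertinent Matrix Analysis

### 3.1 A Formula for the Nuclear Norm

Two classical theorems are used.

- Parrott's theorem [16] says that the least spectral norm of $\left[\begin{smallmatrix}B&C\\D&*\end{smallmatrix}\right]$, over all choices of the unspecified block, is the larger of $\|[B\ \ C]\|_2$ and $\big\|\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]\big\|_2$.
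- Sion's theorem [18] gives $\sup\inf=\inf\sup$ for a continuous concave-convex function on a product of two convex sets, one of which is compact.

Let $\mathcal T$ be the set of symmetric positive definite $2\times2$ matrices $T$ with $\operatorname{tr}T<1$. Always write $\tau=1-\operatorname{tr}T$.

**Lemma 3.1 (Nuclear Norm)** *For $a\in\mathbb R^2$, $F\in\mathbb R^{2\times2}$, and $\varepsilon\in\mathbb R$,*

$$\left\|\begin{bmatrix}a&F\\ \varepsilon&0\end{bmatrix}\right\|_{\rm nuc}^2=\inf_{T\in\mathcal T}\Big(a^t(\tau I+T)^{-1}a+\frac{\varepsilon^2}{\tau}+\operatorname{tr}F^tT^{-1}F\Big). \tag{6}$$

*Proof.* For $u=(p,q,Y)\in\mathbb R^2\times\mathbb R\times\mathbb R^{2\times2}$ put

$$\ell(u)=a^tp+\varepsilon q+\operatorname{tr}F^tY,\qquad |u|^2=\max\big\{\|p\|_2^2+q^2,\ \lambda_{\max}(pp^t+YY^t)\big\}.$$

By duality and Parrott's theorem, the nuclear norm in (6) is $\max_{|u|\le1}\ell(u)$. Its square is therefore $\sup_u\,(2\ell(u)-|u|^2)$.

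Now $|u|^2$ is the maximum, over the closure $\overline{\mathcal T}$, of

$$\Phi_T(u)=\tau\,(\|p\|_2^2+q^2)+\operatorname{tr}T(pp^t+YY^t).$$

This is affine in $T$ and convex in $u$. By Sion's theorem the squared nuclear norm equals

$$\inf_{T\in\overline{\mathcal T}}\ \sup_u\big(2\ell(u)-\Phi_T(u)\big).$$

For $T\in\mathcal T$, completing the square shows that the inner supremum is the expression in (6). The inner supremum is convex in $T$ and finite on $\mathcal T$. Approaching a boundary point along a segment from $\mathcal T$ thus shows that the boundary does not lower the infimum. ∎

### 3.2 Replacing a Matrix by a Vector

A familiar device, surveyed in [17], replaces $uu^t$ in a quadratic problem by a positive semidefinite matrix. With as many quadratic forms as occur in Section 4, the replacement can in general change the optimal value. The next lemma shows why it does not do so there.

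**Lemma 3.2 (Rank One Replacement)** *Let $Z$ be a positive semidefinite $k\times k$ matrix, and let $c\in\mathbb R^k$. There is one vector $u\in\mathbb R^k$ such that*

$$\|u\|_2^2=\operatorname{tr}Z,\qquad (c^tu)^2=c^tZc,\qquad u^tDu\ge\operatorname{tr}DZ$$

*for every diagonal matrix $D$ whose last diagonal entry is its largest.*

*Proof.* Changing signs of coordinates, assume all $c_i\ge0$. Put $t_i=\sqrt{Z_{ii}}$ and $a=\sum_{i<k}c_it_i$. Since $Z$ is the Gram matrix of vectors of lengths $t_i$, the triangle inequality gives

$$c_kt_k-a\;\le\;\sqrt{c^tZc}\;\le\;c_kt_k+a .$$

For $-1\le\theta\le1$ define

$$u_i(\theta)=\theta t_i\quad(i<k),\qquad u_k(\theta)=\Big(t_k^2+(1-\theta^2)\sum_{i<k}t_i^2\Big)^{1/2}.$$

Then $\|u(\theta)\|_2^2=\operatorname{tr}Z$ and $c^tu(\pm1)=c_kt_k\pm a$. By continuity some $\theta$ has $c^tu(\theta)=\sqrt{c^tZc}$. For this vector,

$$u^tDu-\operatorname{tr}DZ=(1-\theta^2)\sum_{i<k}(D_{kk}-D_{ii})\,t_i^2\ge0.\qquad∎$$

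### 3.3 An Entrywise Multiplier

The multiplier norm of a matrix $\Psi$ is the maximum of $\|\Psi\circ Y\|_2$ over real $Y$ with $\|Y\|_2\le1$, where $\circ$ is the entrywise product. If $\Psi_{ij}=\operatorname{Im}(u_iv_j)$, then $\Psi\circ Y$ is the imaginary part of a row and column scaling of $Y$. The multiplier norm is then at most $\max|u_i|\,\max|v_j|$.

**Lemma 3.3 (Multiplier Bound)** *Suppose $0<g\le1$, $\alpha_i\ge0$, and $g\le\beta_j\le1$. The multiplier norm of $\Psi_{ij}=\beta_j/(\alpha_i+\beta_j)$ is at most*

$$\gamma(g)=\frac1\pi\ln\ln\frac eg+2 .$$

*Proof.* By continuity assume $\alpha_i>0$. Put $p_i=-\ln\alpha_i$, $q_j=\ln\beta_j$, and $\Lambda=\ln(e/g)$. Then $\Lambda\ge1$ and $|q_j|\le\Lambda$. A standard integral [7, eqn. 3.981.1] gives

$$\Psi_{ij}=\frac12+\frac12\tanh\frac{p_i+q_j}2=\frac12+\int_0^\infty\frac{\sin t(p_i+q_j)}{\sinh\pi t}\,dt .$$

For each $t$ the numerator has multiplier norm at most 1. Since $\coth y\le1+1/y$, the range $t\ge1/\Lambda$ contributes at most

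$$\frac1\pi\ln\coth\frac{\pi}{2\Lambda}\;\le\;\frac1\pi\ln\Lambda+\frac1\pi\ln\Big(1+\frac2\pi\Big).$$

For $t\le1/\Lambda$ write

$$\sin t(p_i+q_j)=\sin tp_i+\operatorname{Im}\big(e^{\mathrm itp_i}(e^{\mathrm itq_j}-1)\big).$$

The second term has multiplier norm at most $t\Lambda$. Because $\sinh\pi t\ge\pi t$, it contributes at most $1/\pi$.

The first term integrates to a row scaling by $\int_0^{1/\Lambda}\sin(tp_i)/\sinh(\pi t)\,dt$. For $p_i\ne0$ the arches of the integrand alternate in sign and decrease in area. The magnitude of the integral is therefore at most that of the first arch, which is at most $(\pi/|p_i|)(|p_i|/\pi)=1$.

Finally, $\frac12+1+\frac1\pi+\frac1\pi\ln(1+\frac2\pi)<2$. ∎

## 4 Condition Numbers for Rank Deficient Least Squares

In this section $A$ has rank $k$, so $\sigma_{\min}=\sigma_k$. With $w$ as in Lemma 2.2, abbreviate

$$\rho=\|r_0\|_2,\qquad\xi=\|x_0\|_2,\qquad\omega=\|w\|_2 .$$

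Note that $0<\omega\le X$.

### 4.1 Literature on Condition Numbers

1. Björck (1967) obtained the first order coefficient $R+X$ for full column rank [3].
2. Wedin (1973) treated perturbations that preserve any rank [19, thm. 5.1]. His first order coefficient is $R+X+\omega$. He also used the orthogonality of the null space term in bounding the change to the pseudoinverse itself, where the golden ratio appears. The upper bound in Theorem 4.3 uses the same orthogonality.
3. Geurts (1982) and Gratton (1996) found Frobenius condition numbers for full column rank [4] [8]. Wei, Diao, and Qiao (2007) gave a formula for rank deficient problems in a weighted Frobenius norm [20]. No novelty is claimed for the Frobenius value below.
4. Malyshev (2003) and Grcar (2003) bracketed the full rank spectral condition number as in equation (1) [9] [15].
5. Grcar (2010) used duality to express that number as the maximum, over the unit sphere of $\mathbb R^n$, of the nuclear norm of a rank 2 matrix [10]. He showed numerically that it can lie strictly between the limits in (1). The first step of Section 4.2 is his method.

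### 4.2 Reduction to Four Variables

Put $c=Mx_0$ and $h=(h_1,h_2)^t=(\rho/\xi,\ \xi/\omega)^t$, and define

$$B_0=cc^t,\quad B_1=\rho^2\Big(M^2-\frac{cc^t}{\xi^2}\Big),\quad B_2=\xi^2\Big(M-\frac{cc^t}{\omega^2}\Big),\quad B_3=\omega^2Q. \tag{7}$$

The reduction has three steps.

*First,* by equation (5), $z^t\mathcal LE=\operatorname{tr}G(z)^tE$ where

$$G(z)=r_0(Mz)^t-\big((A^\dagger)^tz\big)x_0^t+w(Qz)^t. \tag{8}$$

The matrices orthogonal to the subspace $\{E:P_\perp EQ=0\}$ are those of the form $P_\perp YQ$. Duality therefore gives

$$\chi^{\rm cut}=\max_{\|z\|_2=1}\|G(z)\|^*,\qquad\chi^{\rm fix}=\max_{\|z\|_2=1}\ \min_Y\|G(z)+P_\perp YQ\|^* .$$

*Second,* $G(z)$ is equivalent to a matrix of order three. Choose the sign of $z$ so that $s_0=c^tz\ge0$. Let $\hat r,\hat x,\hat w$ be the unit vectors along $r_0,x_0,w$. Since $x_0^tMz=w^t(A^\dagger)^tz=s_0$, there are decompositions

$$\rho Mz=h_1s_0\,\hat x+s_1q,\qquad \xi(A^\dagger)^tz=h_2s_0\,\hat w+s_2p,\qquad\omega Qz=s_3d,$$

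with $s_1,s_2,s_3\ge0$. The unit vector $q$ lies in the row space and is orthogonal to $\hat x$. The unit vector $p$ lies in the column space and is orthogonal to $\hat w$. The unit vector $d$ lies in the null space. By the Pythagorean theorem,

$$s_i^2=z^tB_iz\qquad(i=0,1,2,3),$$

so the $B_i$ are positive semidefinite.

In the orthonormal systems $(\hat r,-\hat w,-p)$ on the left and $(\hat x,q,-d)$ on the right, $G(z)$ is the matrix $\Gamma(s,0)$, where

$$\Gamma(s,\eta)=\begin{bmatrix}h_1s_0&s_1&\eta\\h_2s_0&0&s_3\\s_2&0&0\end{bmatrix}. \tag{9}$$

If $\rho$, $s_1$, $s_2$, or $s_3$ vanishes, then $\hat r$, $q$, $p$, or $d$ respectively is omitted. Its row or column of $\Gamma(s,0)$ is zero.

Compressing $G(z)+P_\perp YQ$ to these systems does not increase the norm and produces some $\Gamma(s,\eta)$. Conversely, $Y=-\eta\,\hat rd^t$ produces a matrix with the same nonzero singular values as $\Gamma(s,\eta)$. So the minimum over $Y$ equals the minimum over $\eta$. If $\hat r$ or $d$ is omitted, then both minima are $\|\Gamma(s,0)\|^*$, because deleting a row or column does not increase the norm. The quantities to be maximized over $z$ are thus

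$$N^{\rm cut}(s)=\|\Gamma(s,0)\|^*,\qquad N^{\rm fix}(s)=\min_\eta\|\Gamma(s,\eta)\|^* .$$

Both are nondecreasing in $s_1$ and $s_2$, since reducing these numbers shrinks a whole column or row of (9).

*Third,* the sphere can be replaced by a convex set. Let $\mathcal Z$ consist of the positive semidefinite $n\times n$ matrices of trace 1, and put $s_i(Z)=(\operatorname{tr}B_iZ)^{1/2}$. Each unit vector $z$ supplies the member $zz^t$.

Conversely, take $Z\in\mathcal Z$, written in the basis of right singular vectors. Apply Lemma 3.2 to its leading $k\times k$ block and to $c$, which lies in the row space. On that space $M$ and $M^2$ are diagonal with their largest entries last. Add to the resulting $u$ a null vector of squared length $\operatorname{tr}QZ$. The sum is a unit vector $z$ with the same $s_0$ and $s_3$ as $Z$, and with $s_1$ and $s_2$ at least as large. Hence for either condition number,

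$$\chi=\max_{Z\in\mathcal Z}N\big(s(Z)\big). \tag{10}$$

These steps prove the following.

**Theorem 4.1 (Unitarily Invariant Condition Numbers)** *Suppose Problem 2.1 has $A$ of rank $k$ and $x_0\ne0$, and choose any unitarily invariant norm. Let $\mathcal C\subset\mathbb R^4$ be the image of $\mathcal Z$ under $Z\mapsto(\operatorname{tr}B_iZ)_{i=0}^3$. This is the compact convex set with support function $\mu\mapsto\lambda_{\max}(\sum_i\mu_iB_i)$.*

$\Rightarrow$ *$\chi^{\rm cut}$ and $\chi^{\rm fix}$ are the maxima of $N^{\rm cut}(s)$ and $N^{\rm fix}(s)$, respectively, over all $s\ge0$ with $(s_0^2,s_1^2,s_2^2,s_3^2)\in\mathcal C$.*

### 4.3 Spectral Condition Numbers

For the spectral norm, the maximum can be exchanged for a convex minimization. This is possible because two entries in the first column of (9) are multiples of the same number $s_0$.

**Theorem 4.2 (Spectral Condition Numbers for Any Rank)** *Suppose Problem 2.1 has $A$ of rank $k$ and $x_0\neq0$. For $T\in\mathcal T$ and $\tau=1-\operatorname{tr}T$, form from equation (7) the matrix*

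$$H(T)=\big(h^t(\tau I+T)^{-1}h\big)B_0+(T^{-1})_{11}\,B_1+\frac1\tau B_2+\psi(T)\,B_3, \tag{11}$$

*where $\psi(T)=1/T_{22}$ for $\chi_2^{\rm fix}$, and $\psi(T)=(T^{-1})_{22}$ for $\chi_2^{\rm cut}$.*

$\Rightarrow$ *In each case $\lambda_{\max}(H(T))$ is convex in $T$, and*

$$\chi_2^2=\inf_{T\in\mathcal T}\lambda_{\max}\big(H(T)\big). \tag{12}$$

*Proof.* Apply Lemma 3.1 to $\Gamma(s,\eta)$, with $a=s_0h$, $\varepsilon=s_2$, and $F=\left[\begin{smallmatrix}s_1&\eta\\0&s_3\end{smallmatrix}\right]$. Here

$$\operatorname{tr}F^tT^{-1}F=s_1^2\,(T^{-1})_{11}+(\eta,s_3)\,T^{-1}(\eta,s_3)^t .$$

The last term equals $s_3^2(T^{-1})_{22}$ at $\eta=0$. Its minimum over $\eta$ is $s_3^2/T_{22}$, reached at $\eta=s_3T_{12}/T_{22}$. The infima over $\eta$ and $T$ commute, so in each case

$$N\big(s(Z)\big)^2=\inf_{T\in\mathcal T}\operatorname{tr}H(T)Z .$$

Each of the four coefficients in (11) has the form $v^tW^{-1}v$, with $v$ fixed and with $W$ positive definite and affine in $T$. The coefficients are therefore convex in $T$. Since $\operatorname{tr}B_iZ\ge0$, the function $\operatorname{tr}H(T)Z$ is convex in $T$ and linear in $Z$. Equation (10) and Sion's theorem give

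$$\chi_2^2=\max_{Z\in\mathcal Z}\ \inf_{T\in\mathcal T}\operatorname{tr}H(T)Z=\inf_{T\in\mathcal T}\ \max_{Z\in\mathcal Z}\operatorname{tr}H(T)Z .$$

The inner maximum is $\lambda_{\max}(H(T))$. It is convex because it is a maximum of convex functions. ∎

Every $T$ supplies an upper bound for $\chi_2$, every unit vector $z$ supplies the lower bound $N(s)$, and the theorem says that the two families of bounds meet. When $k=n$ the matrix $B_3$ vanishes and the two cases coincide.

### 4.4 Sharp Estimates

**Theorem 4.3 (Golden Ratio Theorem)** *Suppose Problem 2.1 has $A$ of rank $k$ and $x_0\ne0$. Let $\phi=(1+\sqrt5)/2$.*

$\Rightarrow$ *Both Frobenius condition numbers equal $\chi_F=\sqrt{R^2+X^2}$, and*

$$\chi_F\;\le\;\chi_2^{\rm fix}\;\le\;\chi_2^{\rm cut}\;\le\;\sqrt{(R+X)^2+\omega^2}\;\le\;\phi\,\chi_F. \tag{13}$$

$\Rightarrow$ *If $k<n$ and some right singular vector for $\sigma_k$ is orthogonal to $x_0$, then both spectral condition numbers equal $\sqrt{(R+X)^2+\omega^2}$.*

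$\Rightarrow$ *In every unitarily invariant norm, $\chi^{\rm fix}\le\chi^{\rm cut}\le(2/\sqrt3)\,\chi^{\rm fix}$.*

*The constants $\phi$ and $2/\sqrt3$ are attained in the spectral norm.*

*Proof.* (Part 1.) From (7) and (9),

$$\|\Gamma(s,\eta)\|_F^2=\eta^2+z^t(\rho^2M^2+\xi^2M+\omega^2Q)z .$$

Since $\omega\le X$, the largest eigenvalue of the matrix in parentheses is $R^2+X^2$. This gives both Frobenius values.

The first two inequalities of (13) follow from the definitions. For the third, the triangle inequality in (8) gives

$$\|G(z)\|_{\rm nuc}\le(R+X)\,\|(I-Q)z\|_2+\omega\,\|Qz\|_2 ,$$

to which the Cauchy–Schwarz inequality applies. The fourth holds because $\omega\le X$ and $\left[\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right]$ has spectral norm $\phi$.

(Part 2.) Let $v$ be the given singular vector and $d$ a unit null vector. For $0\le\vartheta\le\pi/2$, the vector $z=v\cos\vartheta+d\sin\vartheta$ has

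$$s=(0,\ R\cos\vartheta,\ X\cos\vartheta,\ \omega\sin\vartheta).$$

The entries $s_1,s_2,s_3$ of (9) occupy the positions of a permutation matrix. Pairing with that matrix gives $\|\Gamma(s,\eta)\|_{\rm nuc}\ge s_1+s_2+s_3$ for every $\eta$. The maximum over $\vartheta$ is the stated value.

(Part 3.) Define the unitary matrices

$$U=e^{-\mathrm i\pi/6}(I-P_\perp)+e^{\mathrm i\pi/6}P_\perp,\qquad V=(I-Q)+e^{\mathrm i\pi/3}Q .$$

Comparing the four blocks shows that

$$E'=E-P_\perp EQ=\tfrac2{\sqrt3}\operatorname{Re}(UEV).$$

Thus $\|E'\|\le(2/\sqrt3)\|E\|$, which is the known norm of triangular truncation of order two [1]. Also $P_\perp E'Q=0$, and $\mathcal LE'=\mathcal LE$ by (5). This proves the third conclusion.

Examples 6.1 and 6.2 attain the constants. ∎

## 5 Condition Numbers for Truncated Least Squares

Now $\sigma_{k+1}$ may be positive, and $\chi$ means $\chi^{\rm cut}$.

### 5.1 Literature on Truncation

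1. Hansen (1987) gave perturbation bounds for the truncated solution that involve the gap [11].
2. Bergou, Gratton, and Tshimanga (2014) found its exact condition number for a Frobenius-type norm on the data [2].
3. Kwapień and Pełczyński (1970) showed that taking the triangular part of a matrix can enlarge the spectral norm by a factor logarithmic in the order [14]. Angelos, Cowen, and Narayan (1992) found the asymptotic coefficient $1/\pi$ [1]. The test matrix of Section 5.3 is the classical one from that subject.

### 5.2 Upper Bound

The case $k=n$ is covered by Theorem 4.3, so assume $k<n$.

The Frobenius condition number is estimated first. For $s>t\ge0$ put

$$\Theta(s,t)=\frac12\Big(\frac1{(s-t)^2}+\frac1{(s+t)^2}\Big)=\frac{s^2+t^2}{(s^2-t^2)^2}.$$

This decreases in $s$ and increases in $t$. The squared Frobenius norms of the linear functionals (3) and (4) are, respectively,

$$\frac1{\sigma_i^2}\Big(\|x_0\|_2^2+\sum_{j>k}b_j^2\,\Theta(\sigma_i,\sigma_j)\Big)\qquad\text{and}\qquad\sum_{i\le k}x_i^2\,\Theta(\sigma_i,\sigma_j).$$

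Padding does not affect these values, because the padded entries of $E$ have zero coefficients in the first $n$ functionals. Let $F_1^2$ be the first value at $i=k$, and $F_2^2$ the second at $j=k+1$. These are the largest in their groups. Functionals in the same group involve disjoint entries of $E$, so

$$\max\{F_1,F_2\}\;\le\;\chi_F\;\le\;\sqrt{F_1^2+F_2^2}. \tag{14}$$

Next split $\mathcal L=\mathcal L_S+\mathcal L'$, where $\mathcal L_S$ consists of the terms of (3) and (4) that contain $S_{ij}$. Suppose $\sigma_k\ge1$. For $i\le k<j$, the matrix

$$\frac1{\sigma_i+\sigma_j}=\int_0^\infty e^{-t\sigma_i}e^{-t\sigma_j}\,dt$$

has multiplier norm at most 1. Also $\|K\|_2\le\|E\|_2$. Put $\nu=(\|x_0\|_2^2+\|r_0\|_2^2)^{1/2}$. The terms containing $K_{ij}$ then form a vector of length at most $\nu\|E\|_2$. The first sum in (3) forms one of length at most $\|x_0\|_2\|E\|_2$. Hence

$$\|\mathcal L'E\|_2\le2\nu\,\|E\|_2\qquad\text{whenever }\sigma_k\ge1. \tag{15}$$

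Scaling $A$ changes neither $g$ nor $\chi_2/\chi_F$, so take $\sigma_k=1$. Define

$$a_j=\frac{b_j}{1-\sigma_j}\quad(j>k),\qquad a_i'=\frac{x_i}{\sigma_i-\sigma_{k+1}}\quad(i\le k).$$

Equation (14) gives $\|a\|_2^2\le2\chi_F^2$ and $\|a'\|_2^2\le2\chi_F^2$. Because $\Theta(1,t)\ge1$, it also gives $\nu\le\chi_F$.

Let $\Psi$ be the matrix of Lemma 3.3 for $\alpha_i=\sigma_i-1$ and $\beta_j=1-\sigma_j$. Then

$$(\mathcal L_SE)_i=\frac1{\sigma_i}\sum_{j>k}\Psi_{ij}S_{ij}a_j,\qquad(\mathcal L_SE)_j=\sum_{i\le k}\Psi'_{ij}S_{ij}a'_i,$$

where

$$\Psi'_{ij}=\frac{\alpha_i+g}{\alpha_i+\beta_j}=1-\Psi_{ij}\Big(1-\frac g{\beta_j}\Big).$$

The last factor is a column scaling by numbers in $[0,1]$. So $\Psi$ and $\Psi'$ both have multiplier norm at most $1+\gamma(g)$. Since $\|S\|_2\le\|E\|_2$,

$$\|\mathcal L_SE\|_2\le\big(1+\gamma(g)\big)\big(\|a\|_2^2+\|a'\|_2^2\big)^{1/2}\|E\|_2\le2\big(1+\gamma(g)\big)\chi_F\|E\|_2 .$$

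Adding (15) leaves

$$\chi_2\le\big(2\gamma(g)+4\big)\chi_F=\Big(\frac2\pi\ln\ln\frac eg+8\Big)\chi_F. \tag{16}$$

### 5.3 Attainment of the Bound

Let $\delta_i=2^{-i}$, and truncate to rank $k$ the matrix of order $2k$,

$$A=\operatorname{diag}(1+\delta_1,\dots,1+\delta_k,\ 1-\delta_1,\dots,1-\delta_k).$$

The ordering of the discarded singular values is immaterial in (3) and (4). The relative gap is $2\delta_k/(1+\delta_k)\ge2^{-k}$. Choose $b$ so that

$$x_i=\delta_i/\sqrt k,\qquad b_{k+j}=\delta_j/\sqrt k\qquad(1\le i,j\le k).$$

Then $\nu\le k^{-1/2}$, and (15) gives $\|\mathcal L'E\|_2\le2k^{-1/2}\|E\|_2$.

Let $Y$ be the upper right $k\times k$ block of $S$. For $z\in\mathbb R^{2k}$ put $y_i=z_i/(1+\delta_i)$ and $y'_j=z_{k+j}$. Equations (3) and (4) give

$$z^t\mathcal L_SE=\sum_{i,j}C_{ij}Y_{ij},\qquad C_{ij}=\frac1{\sqrt k}\cdot\frac{\delta_jy_i+\delta_iy_j'}{\delta_i+\delta_j}.$$

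*The Frobenius condition number stays bounded.* The second fraction is a weighted mean of $y_i$ and $y_j'$. Thus $kC_{ij}^2\le y_i^2+y_j'^2$, and summing gives $\|C\|_F\le\|z\|_2$. Moreover $2\|Y\|_F^2\le\|S\|_F^2\le\|E\|_F^2$. Therefore

$$\chi_F\le\frac1{\sqrt2}+\frac2{\sqrt k}.$$

*The spectral condition number grows.* Take $Y_{ij}=1/(\pi(i-j))$ for $i\neq j$, and $Y_{ii}=0$. Hilbert's inequality [12, thm. 294] says $\|Y\|_2\le1$, so $E=\left[\begin{smallmatrix}0&Y\\Y^t&0\end{smallmatrix}\right]$ has $\|E\|_2\le1$. Take $y_i=1/\sqrt{2k}$ and $y_j'=-1/\sqrt{2k}$, for which $\|z\|_2^2\le1+2/k$. Grouping terms by $l=|i-j|$,

$$z^t\mathcal L_SE=\frac{\sqrt2}\pi\sum_{l=1}^{k-1}\Big(\frac1l-\frac1k\Big)\frac{2^l-1}{2^l+1}=\frac{\sqrt2}\pi\ln k+\mathcal O(1).$$

Hence $\chi_2\ge(\sqrt2/\pi)\ln k-\mathcal O(1)$, and

$$\frac{\chi_2}{\chi_F}\ge\frac2\pi\ln k-\mathcal O(1).$$

Given $g_0\le1/2$, the choice $k=\lfloor\log_2(1/g_0)\rfloor$ has gap at least $g_0$, and $\ln k=\ln\ln(e/g_0)+\mathcal O(1)$. For $g_0>1/2$ the trivial inequality $\chi_2\ge\chi_F$ suffices. Together with (16), this establishes the following theorem.

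**Theorem 5.1 (Iterated Logarithm Theorem)** *Consider instances of Problem 2.1 with $x_0\ne0$ and relative gap $g=1-\sigma_{k+1}/\sigma_k$.*

$\Rightarrow$ *Every instance satisfies*

$$\chi_F^{\rm cut}\;\le\;\chi_2^{\rm cut}\;\le\;\Big(\frac2\pi\ln\ln\frac eg+8\Big)\chi_F^{\rm cut}.$$

$\Rightarrow$ *There is an absolute constant $C_0$ such that, for every $g_0\in(0,1]$, some instance with $g\ge g_0$, of size depending on $g_0$, satisfies*

$$\chi_2^{\rm cut}\;\ge\;\Big(\frac2\pi\ln\ln\frac e{g_0}-C_0\Big)\chi_F^{\rm cut}.$$

The matrices that give the second conclusion have all their singular values in $[1/2,\,3/2]$. The two norms disagree because singular values accumulate at the truncation on many scales, even though $A$ is well conditioned.

## 6 Applications

### 6.1 Extremal Examples

**Example 6.1 (The Golden Ratio)** Let $A=\operatorname{diag}(1,1,0)$, $k=2$, and $b=(\xi,0,\rho)^t$. Then $R=\rho$ and $X=\omega=\xi$. The orthogonal matrix

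$$E=\begin{bmatrix}0&0&1\\-1&0&0\\0&1&0\end{bmatrix}$$

has $P_\perp EQ=0$ and $\mathcal LE=(0,\ \rho+\xi,\ \xi)^t$. By (13), both spectral condition numbers are $\sqrt{(\rho+\xi)^2+\xi^2}$. This equals $\phi\,\chi_F$ when $\xi=\phi\rho$, and it equals $\sqrt2\,(R+X)$ when $\rho=0$.

**Example 6.2 (The Two Condition Numbers Differ)** Let $A=\operatorname{diag}(1,0)$, $k=1$, and $b=(\xi,\rho)^t$. For $z=(\cos\vartheta,\sin\vartheta)^t$ with $0\le\vartheta\le\pi/2$, the matrix (9) reduces to

$$\begin{bmatrix}\rho\cos\vartheta&\eta\\ \xi\cos\vartheta&\xi\sin\vartheta\end{bmatrix}.$$

At $\eta=\rho\sin\vartheta$ this has rank one and norm $\sqrt{\rho^2+\xi^2}$, so $\chi_2^{\rm fix}=\chi_F$. At $\eta=0$ its squared nuclear norm is $\xi^2+\rho^2\cos^2\vartheta+2\rho\xi\cos\vartheta\sin\vartheta$. Maximizing over $\vartheta$ gives

$$\chi_2^{\rm cut}=\tfrac12\Big(\rho+\sqrt{\rho^2+4\xi^2}\Big).$$

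For $\rho=1$ and $\xi=\sqrt2$, the values are $\chi_2^{\rm fix}=\sqrt3$ and $\chi_2^{\rm cut}=2$.

### 6.2 Sources of Ill Conditioning

Suppose $A$ has rank $k$ and $x_0\ne0$. Let $\kappa_2=\sigma_1/\sigma_k$. Grcar's estimate for the relative spectral condition number [9, eqn. 3] is

$$\mathcal G=\Big(\frac{\|r_0\|_2}{\|x_0\|_2\,\sigma_k}+1\Big)\kappa_2=(R+X)\frac{\|A\|_2}{\|x_0\|_2}.$$

Equation (13) and $\omega\le X$ imply, for either relative spectral condition number,

$$\mathcal G/\sqrt2\;\le\;\chi_2^{\rm rel}\;\le\;\sqrt2\,\mathcal G .$$

Example 6.1 with $\rho=0$ attains the upper limit. Example 6.2 with $\rho=\xi$ attains the lower limit for rank preserving perturbations.

Thus $\mathcal G$ is neither the condition number of a rank deficient problem nor an upper bound for it. Nevertheless, such a problem is ill conditioned exactly when $\mathcal G$ is large. Wedin's bound yields the same qualitative conclusion, with 2 in place of the optimal upper factor $\sqrt2$.

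When nonzero singular values are discarded there is a further source, which equation (14) displays: components of $b$ along singular vectors whose singular values lie close to those on the other side of the truncation.

## 7 Conclusion

### 7.1 Summary

For matrices of any exact rank, the spectral condition numbers were determined by a convex minimization in three variables (Theorem 4.2). Those for other unitarily invariant norms were reduced to four variables (Theorem 4.1).

The largest ratio of the spectral to the Frobenius condition number is at most $\sqrt2$ for full column rank. It was found to be exactly the golden ratio for arbitrary exact rank (Theorem 4.3), and $(2/\pi)\ln\ln(e/g)+\mathcal O(1)$ for truncation at relative gaps of at least $g$ (Theorem 5.1).

### 7.2 Open Questions

1. For $g<1$ this paper bounds the spectral condition number but does not evaluate it. Can it be computed to any prescribed accuracy in polynomial time?
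2. The maximization in Theorem 4.1 is not shown to be a convex problem in general. Which other norms admit a formula like (12)?
3. All the results are of first order. What is the exact largest error caused by rank preserving perturbations of a given size less than $\sigma_k$?

## Nomenclature

| Symbol | Meaning |
|---|---|
| $A_k$, $g$ | truncation of $A$ to rank $k$, and the gap $1-\sigma_{k+1}/\sigma_k$ |
| $\chi^{\rm fix}$, $\chi^{\rm cut}$ | condition numbers for rank preserving and for truncated perturbations |
| $\mathcal L$ | derivative of the solution, Lemma 2.2 |
| $M$, $P_\perp$, $Q$ | $(A^tA)^\dagger$, $I-AA^\dagger$, $I-A^\dagger A$ |
| $w$, $c$, $h$ | $(A^\dagger)^tx_0$, $Mx_0$, $(\rho/\xi,\ \xi/\omega)^t$ |
| $\rho$, $\xi$, $\omega$ | Euclidean lengths of $r_0$, $x_0$, $w$ |
| $R$, $X$ | $\rho/\sigma_k^2$, $\xi/\sigma_k$ |
| $\mathcal T$, $\tau$ | positive definite $2\times2$ matrices $T$ of trace less than 1, and $1-\operatorname{tr}T$ |
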